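# ALIASING AND MINIMAX RATES FOR WARPED STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

A stationary Gaussian process is warped in time by a $\mathbf C^3$ function $\theta$, and one realization is sampled with step $1/N$ on $[0,1]$. The covariance is unknown. We assume only that the spectral density is comparable to $(1+|\omega|)^{-1-h}$, for a given $0<h<2$, and that the slope of the covariance near $0^+$ is comparable to $-x^{h-1}$. Over a bounded class of warpings, the minimax rate for the deformation gradient $\theta''/\theta'$ in the uniform norm is $(\log N/N)^{(2+h)/(14+3h)}$. At a point where the gradient is bounded away from zero, the minimax exponent is $1/5$, as obtained by Clerc and Mallat for a power-law singularity, but no estimator confined to a polynomially shrinking window attains it. Without the slope condition, the exponent at such a point is $1/5$ for $h\ge1$ and $1/(6-h)$ for $h<1$.

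*Key words and phrases.* Warping, aliasing, minimax lower bound, quadratic variation, unknown spectrum.

**1. Introduction.** Suppose that a stationary process $Y$ is observed through an unknown clock, $X(x)=Y(\theta(x))$, as happens to a sound emitted by a moving source. An affine change of $\theta$ can be absorbed in $Y$, so the quantity to estimate is the deformation gradient $\theta''/\theta'$. Clerc and Mallat [2] identified it with the speed at which the wavelet energy of $X$ drifts across scales. Their Theorem 4.1 concerns a Gaussian $Y$ with covariance
$$c(0)-c(x)=|x|^h\eta(x),\qquad \eta\text{ smooth near }0,\quad \eta(0)>0,\tag{1}$$
and a point $u$ where $\theta''(u)\neq0$. From wavelet coefficients at scale $1/N$ in a window of width $N^{-1/5}$, they estimate the gradient at $u$ with error $O_P(N^{-1/5}\log N)$.

The method is intended for an unknown $Y$, yet (1) leaves only $h$ and $\eta(0)$ unknown at small scales. Similar expansions underlie the consistency theorems of Perrin [8] and of Anderes and Chatterjee [1]. Other procedures fit a nonparametric spectrum or variogram together with the warping [7, 10], but we know of no minimax rate for that problem.

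We ask whether the exponent $1/5$ can be improved, whether (1) can be replaced by two-sided bounds, and what the condition $\theta''(u)\ne0$ then contributes. For point samples and a $\mathbf C^3$-bounded class of warpings, we obtain the following minimax exponents. The class $\mathcal F$ fixes the order of magnitude of the spectral density, and $\mathcal M$ also fixes that of $-c'$.

| Covariance | Gradient at $u$ bounded away from $0$ | No such restriction |
|---|---|---|
| a known $c_0$ satisfying (1) | $1/5$ | $1/5$ |
| unknown in $\mathcal M$ | $1/5$ | $(2+h)/(14+3h)$ |
| unknown in $\mathcal F$ | $1/\max(5,6-h)$ | $(2+h)/(14+3h)$ if $h>1$ |

For Brownian regularity, $h=1$, the unrestricted exponent over $\mathcal M$ is $3/17$.

The losses come from aliasing. Samples at lag $k$ probe $c$ only near the points $k\theta'(x)/N$. If $\theta'$ varies little, different lags probe disjoint intervals, and a change of $\theta$ can be cancelled by modifying $c$ on each of them. If $\theta'$ varies enough, different lags at distant positions probe the same value of $c$, which can then be eliminated.

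Section 2 states the rates. Section 3 constructs models that are hard to distinguish, and Section 4 gives an estimator that matches the lower bounds. The proofs are collected in three appendices.

**2. The sampled inverse problem.** We observe $X_i=Y(\theta(i/N))$ for $0\le i\le N$. The process $Y$ is real, centered, stationary and Gaussian, with covariance $c(x)=\int e^{i\omega x}f(\omega)\,d\omega$. A *model* is a pair $(\theta,c)$.

2.1. *Warpings and covariances.* Fix $0<h<2$, $0<u<1$ and $0<\gamma\le1/4$. Write $t=\log\theta'$, so that the deformation gradient is $t'$, and set
$$\Theta=\{\theta\in\mathbf C^3[0,1]:\theta'>0,\ |t|,|t'|,|t''|\le1\},\qquad \Theta_\gamma=\{\theta\in\Theta:|t'(u)|\ge\gamma\}.$$
Let $f_0(\omega)=(1+\omega^2)^{-(1+h)/2}$. The class $\mathcal F$ consists of the covariances with
$$A^{-1}\le f/f_0\le A.\tag{2}$$
Its subclass $\mathcal M$ consists of those which are $\mathbf C^1$ on $(0,1]$ and satisfy
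$$A^{-1}x^{h-1}\le -c'(x)\le Ax^{h-1},\qquad 0<x\le1.\tag{3}$$
This quantifies the identifiability condition $c'<0$ of [2, Proposition 2.2]; see also [9]. Neither (2) nor (3) asks that $\eta$ have a limit at $0$. On the other hand, [2] imposes no spectral bound.

Fix a smooth even cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The Matérn covariance $m$, with density $f_0$, satisfies $m'<0$ on $(0,\infty)$ and
$$m(0)-m(x)=|x|^h\eta_0(x)+x^2\eta_1(x),$$
where $\eta_0,\eta_1$ are even and analytic and $\eta_0(0)>0$ [12]. Our reference covariance is $c_0(x)=m(x)+x^2\eta_1(x)\chi(x/\delta_0)$, with $\delta_0$ small and fixed. The added term has Fourier transform $O(\delta_0^{2-h}f_0)$ and derivative $O(\delta_0^{2-h}|x|^{h-1})$. Thus $c_0$ satisfies (1), and it satisfies (2) and (3) with some constant $A_0(h)$. We fix $A\ge2A_0(h)$. On bounded sets,
$$|c_0^{(l)}(x)|\le C_l|x|^{h-l},\qquad l\ge1,\ x\ne0.\tag{4}$$

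Throughout, $N$ is large and $\nu=(\log N)/N$. Constants implicit in $\lesssim$, $\asymp$ and $O$ depend only on quantities that have been fixed.

2.2. *Minimax rates.* For classes $\Theta'$ and $\mathcal C$, let
$$\mathcal R_N(\Theta',\mathcal C)=\inf_{\widehat{t'}}\ \sup_{\theta\in\Theta',\,c\in\mathcal C}\mathbb E\,|\widehat{t'}(u)-t'(u)|,$$
where the infimum is over all estimators. Define $\mathcal R_N^\infty$ in the same way for the uniform norm on $[0,1]$.

THEOREM 2.1 (Minimax rate). *Let $\alpha=(2+h)/(14+3h)$. Then*
$$\mathcal R_N^\infty(\Theta,\mathcal M)\asymp\nu^\alpha,\qquad N^{-\alpha}\lesssim\mathcal R_N(\Theta,\mathcal M)\lesssim\nu^\alpha .$$
*If $h>1$, the same holds with $\mathcal F$ in place of $\mathcal M$. For a known $c\in\mathcal M$, one has $\mathcal R^\infty_N(\Theta,\{c\})\lesssim\nu^{1/5}$.*

Since $1/7<\alpha<1/5$, ignorance of the covariance costs a power of $N$ for every $h\in(0,2)$. The least favorable gradients in the proof are small but nonzero. The cost disappears from the exponent when small gradients are excluded.

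THEOREM 2.2 (Nonvanishing gradient). *One has*
$$N^{-1/5}\lesssim\mathcal R_N(\Theta_\gamma,\{c_0\})\le\mathcal R_N(\Theta_\gamma,\mathcal M)\le N^{-1/5+o(1)}.$$

Although $t'(u)$ is a local quantity, this exponent requires distant samples.

THEOREM 2.3 (Local estimators). *Fix $a>0$ and let $a_*=\min\{a,\,1/6,\,(2-h)/(7-h)\}$. Every estimator of $t'(u)$ that uses only the samples with $|i/N-u|\le N^{-a}$ has maximal risk $\gtrsim N^{-(1-a_*)/5}$ over $\Theta_\gamma\times\mathcal M$.*

The last theorem determines what happens without the slope condition (3).

THEOREM 2.4 (Spectral bounds alone). *One has*
$$\mathcal R_N(\Theta_\gamma,\mathcal F)=N^{-1/\max(5,\,6-h)+o(1)}.$$
*If $h<1$, there is a single $c\in\mathcal F$, for which $|x|^{-h}(c(0)-c(x))$ has a positive limit at $0$, such that $\mathcal R_N(\Theta_\gamma,\{c\})\ge N^{-1/(6-h)-o(1)}$ along a sequence of values of $N$.*

For $h<1$, continuity of $\eta$ therefore does not guarantee the exponent $1/5$, even when the covariance is known.

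The four theorems are derived in Appendix A from the propositions below. They concern worst-case risks for point samples, whereas [2] treats a fixed model and exact wavelet coefficients. We do not determine the factors $N^{o(1)}$, nor the rate over $\Theta\times\mathcal F$ when $h\le1$.

**3. Aliasing.** Let $H=H^{(1+h)/2}(\mathbb R)$ be the Sobolev space. Two models *differ by the kernel* $\rho$ if their covariance matrices differ by $(\rho(i/N,j/N))_{i,j}$. The first proposition is a quantitative form of a classical criterion for equivalence of Gaussian measures [4].

PROPOSITION 3.1. *If two models in $\Theta\times\mathcal F$ differ by $\rho$ on a set of samples, the Kullback–Leibler divergence between the laws of these samples is $\lesssim\|\rho\|^2_{H\otimes H}$.*

Let $\theta_0$ be a convex warping with $|t_0|,|t_0'|,|t_0''|\le1/2$. Suppose that $\theta_0''=\lambda$ on $[x_0-4\Delta,x_0+4\Delta]\subset[0,1]$, where $0<\Delta\le\lambda$. Put $a_0=\theta_0'(x_0)$ and $\tau=\lambda\Delta$. Fix $\zeta\in\mathbf C_c^\infty(-1,1)$ with $\zeta'(0)=0$ and $\zeta''(0)=1$, and define
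$$\theta_1=\theta_0+\xi,\qquad \xi(x)=\varepsilon\Delta^3\zeta\big((x-x_0)/\Delta\big).$$
For small $\varepsilon>0$, we have $\theta_1\in\Theta$ and
$$t_1'(x_0)-t_0'(x_0)=\varepsilon\Delta/a_0.\tag{5}$$
The next proposition hides this perturbation from the first $K$ lags.

PROPOSITION 3.2 (Aliasing). *There is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $1/2\le K\le N\Delta/4$ and $K\tau\le\varepsilon_0$. There is a kernel $\rho$ such that*
$$\|\rho\|_{H\otimes H}^2\lesssim\varepsilon^2(1+N\Delta^5/K)\tag{6}$$
*and the following statements hold.*

(a) *If $K=1/2$, then $(\theta_1,c_0)$ and $(\theta_0,c_0)$ differ by $\rho$.*

(b) *If $K\Delta^2\le\tau^h$, there is $c_1\in\mathcal M$ such that $(\theta_1,c_1)$ and $(\theta_0,c_0)$ differ by $\rho$ on any interval where $|\theta_0'-a_0|\le\varepsilon_0/K$.*

(c) *If $h<1$ and $K\tau^{1-h}\le\varepsilon_0$, there is $c_1=c_0+P\in\mathcal F$ such that $(\theta_1,c_1)$ and $(\theta_0,c_1)$ differ by $\rho$. The function $P$ is smooth and supported in $|x|\lesssim K/N$, and $|\hat P|\lesssim K\tau^{1-h}f_0$.*

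In (b) the covariance compensates for the change of warping. In (c) it is flattened where the change would be seen. Both propositions are proved in Appendix B.

**4. Estimation of the deformation gradient.**

4.1. *Fitting quadratic variations.* As in [1, 5], we use second differences. For $k\ge1$ and $0\le i\le N-2k$, let
$$Z_{i,k}=(N/k)^h(X_{i+2k}-2X_{i+k}+X_i)^2 .$$

PROPOSITION 4.1. *There is $C_0$ such that, for every model in $\Theta\times\mathcal F$, with probability at least $1-1/N$,*
$$\Big|\sum_{i\in J}(Z_{i,k}-\mathbb EZ_{i,k})\Big|\le C_0\big(\sqrt{|J|k\log N}+k\log N\big)\tag{7}$$
*for all $k$ and all blocks $J$ of consecutive indices.*

Given a set $\mathcal P$ of models, choose a sequence in $\mathcal P$ whose mean vectors $(\mathbb EZ_{i,k})$ are dense among those of $\mathcal P$. Select the first member for which the data satisfy (7) with $2C_0$, or the first member of the sequence if there is none. The estimator is the deformation gradient of the selected model. It uses $h$ and $A$, and we make no claim about its computational cost.

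Call $(\theta,c)$ and $(\tilde\theta,\tilde c)$ *compatible* if the block sums of their means differ by at most three times the right side of (7). On the event (7), the true and selected models are compatible. It remains to bound $\phi'$, where
$$\phi=\tilde t-t,$$
for compatible models in $\Theta\times\mathcal F$. We consider two cases.

- In the *regular case*, either $c,\tilde c\in\mathcal M$ or $h>1$.
- In the *rough case*, $h\le1$ and $\theta,\tilde\theta\in\Theta_\gamma$.

4.2. *Transport where the gradient is small.* We first apply the transport idea of [2] at scales large enough to control aliasing. Set
$$\Delta=\nu^\alpha,\quad \lambda=\nu^{(2-h)/(14+3h)},\qquad\text{so that}\qquad \lambda^{2+h}=\Delta^{2-h},\quad \nu=\lambda^2\Delta^5.\tag{8}$$

PROPOSITION 4.2 (Transport). *Consider compatible models in the regular case, and let $E=\|\phi'\|_\infty$. With the values (8), $|\phi'(x_0)|\lesssim\Delta+\lambda^2E$ whenever $|t'(x_0)|\le\lambda$.*

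4.3. *Calibration where the gradient is large.* Suppose that
$$q\,\theta'(x)=q'\theta'(x')\tag{9}$$
for two integers $q,q'$. Then lag $q$ at $x$ and lag $q'$ at $x'$ probe the same value of $c$, which forces $\phi(x)\approx\phi(x')$. Inferring distances from an unknown monotone covariance is the idea of Sampson and Guttorp [11]; see [3] for rates in a noiseless ordinal problem. Here small lags are needed to keep the variance low, but they relate only distant points. We chain a bounded number of relations (9) so as to return very close to the starting point.

Let $I_u=\{x:|x-u|\le\min(\gamma/4,u/2,(1-u)/2)\}$. In the regular case, let $I$ be $[0,1]$ or $I_u$, and put $B_*=1$. In the rough case, let $I=I_u$ and $B_*=\Delta^{h-1-\varepsilon}$, with $0<\varepsilon<h$ fixed. The parameters $\Delta$ and $\lambda$ are now general sequences in $(0,1]$.

PROPOSITION 4.3 (Calibration). *For each fixed integer $r\ge1$ there is $C_r\ge1$ with the following property. Suppose that the integers $Q=Q_N\to\infty$ satisfy*
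$$\Delta=o(\lambda),\qquad Q\lambda^2\ge C_r,\qquad Q^{-r}\le\lambda\Delta,\qquad B_*Q\nu\lesssim\Delta^5.\tag{10}$$
*For compatible models, let $E=\max_I|\phi'|$. For each fixed $\Lambda\ge1$ and all large $N$,*
$$|\phi'(x_0)|\le C(\Lambda\Delta+E/\Lambda)\qquad\text{whenever }x_0\in I,\ |t'(x_0)|\ge\lambda,$$
*where $C$ does not depend on $\Lambda$.*

*Independently of (10), compatible models with $c=\tilde c\in\mathcal M$ satisfy $\|\phi'\|_\infty\lesssim\nu^{1/5}$.*

The three propositions are proved in Appendix C.

## APPENDIX A

**Proofs of Section 2.** We use two standard facts [13, Theorems 2.2 and 2.5].

- If two models have bounded divergence and their targets are at distance $d$, the minimax risk is $\gtrsim d$.
- The same holds for $M+1\ge3$ models with targets at mutual distance at least $d$, if each has divergence at most $(\log M)/10$ from the first.

For the upper bounds, the loss is at most $2$, so failure of (7) contributes at most $2/N$. Below, $\varepsilon_1$ denotes a sufficiently small fixed constant.

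PROOF OF THEOREM 2.1. *Upper bounds.* Take $\mathcal P=\Theta\times\mathcal M$, or $\Theta\times\mathcal F$ if $h>1$. Use (8), an integer $r\ge2/(2-h)$ and $Q=\lceil C_r\lambda^{-2}\rceil$. Since $\lambda\Delta=\lambda^{4/(2-h)}$, conditions (10) hold. At a maximum of $|\phi'|$ on $[0,1]$, one of Propositions 4.2 and 4.3 applies, and
$$E\le C(\Lambda\Delta+E/\Lambda+\lambda^2E).$$
A large fixed $\Lambda$ gives $E\lesssim\Delta$. For a known covariance, take $\mathcal P=\Theta\times\{c\}$ and use the last statement of Proposition 4.3.

*Lower bounds.* For small $\Delta$, let $\lambda=\Delta^{(2-h)/(2+h)}$. Fix a smooth, bounded, nondecreasing $\sigma$, equal to the identity on $[-1,1]$, with $\sigma'\le1$ and $|\sigma''|\le1/4$. Set
$$\theta_0'(x)=1+\lambda^2\sigma\big((x-u)/\lambda\big),\qquad K=\varepsilon_1\lambda^{-2}.$$
Let $|x_0-u|\le\lambda/2$. Then $K\Delta^2=\varepsilon_1\tau^h$ and $K\tau\to0$, and $|\theta_0'-a_0|\le\varepsilon_0/K$ on all of $[0,1]$. For the two values of $\Delta$ below, $1/2\le K\le N\Delta/4$. Propositions 3.1 and 3.2(b) give a model in $\Theta\times\mathcal M$ whose divergence from $(\theta_0,c_0)$ is
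$$\lesssim\varepsilon^2(1+N\lambda^2\Delta^5)=\varepsilon^2(1+N\Delta^{1/\alpha}).$$
With $\Delta=N^{-\alpha}$ and $x_0=u$, (5) gives the pointwise bound.

With $\Delta=\nu^\alpha$, take $M\asymp\lambda/\Delta$ positions $x_0$ spaced $2\Delta$ apart. The gradients are at mutual uniform distance $\gtrsim\varepsilon\Delta$, and the divergences are $O(\varepsilon^2\log N)$. Since $\log M\asymp\log N$, a small fixed $\varepsilon$ gives the uniform bound. □

PROOF OF THEOREM 2.2. Take $\mathcal P=\Theta\times\mathcal M$, $I=I_u$ and $\lambda=\gamma/2$. The true warping has $|t'|\ge\lambda$ throughout $I$. For small fixed $\varepsilon$, let $Q=\lceil N^\varepsilon\rceil$, $r\ge1/\varepsilon$ and $\Delta=(Q\nu)^{1/5}$. Proposition 4.3 with large $\Lambda$ gives $E\lesssim\Delta$. As $\varepsilon$ is arbitrary, the upper bound follows.

For this and all remaining lower bounds, take
$$\theta_0'(x)=1+(x-u)/3,\qquad x_0=u,\qquad\lambda=1/3.$$
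Both $\theta_0$ and $\theta_1$ belong to $\Theta_\gamma$. Apply Propositions 3.1 and 3.2(a) with $\Delta=N^{-1/5}$. □

PROOF OF THEOREM 2.3. Let $K=\varepsilon_1N^{a_*}$ and $\Delta=N^{-(1-a_*)/5}$. The three bounds defining $a_*$ imply, respectively, that $|\theta_0'-1|\le\varepsilon_0/K$ on the observed interval, that $K\tau\le\varepsilon_0$, and that $K\Delta^2\le\tau^h$. Proposition 3.2(b) applies, and (6) is bounded. □

PROOF OF THEOREM 2.4. Take $\mathcal P=\Theta_\gamma\times\mathcal F$. For $h>1$, the upper bound is proved as in Theorem 2.2. For $h\le1$, use the rough case of Proposition 4.3 with the same $\lambda,Q,r$ and with $\Delta^{6-h+\varepsilon}=Q\nu$.

For $h\ge1$, the lower bound is in Theorem 2.2. For $h<1$, apply Proposition 3.2(c) with $\Delta=N^{-1/(6-h)}$ and $K=\varepsilon_1\Delta^{h-1}$, which makes (6) bounded.

To obtain a single covariance, repeat this construction at $N=N_j$ with $K=4^{-j}\varepsilon_1\Delta^{h-1}$ and $\varepsilon=2^{-j}\varepsilon_0$. The bound (6) stays bounded, and the perturbations satisfy $|\hat P_j|\lesssim4^{-j}\varepsilon_1f_0$. Hence $c=c_0+\sum_jP_j\in\mathcal F$. Choose $N_j\ge2^{j^2}$ inductively, so large that Proposition 3.2 applies and two further conditions hold:

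- $P_j$ is supported in $|x|<1/(3N_{j-1})$.
- With $\Pi=\sum_{i<j}P_i$, the kernel $\chi(x)\chi(y)\{\Pi(\theta_1(x)-\theta_1(y))-\Pi(\theta_0(x)-\theta_0(y))\}$ has norm at most $1$ in $H\otimes H$.

Here the warpings are extended affinely outside $[0,1]$. The second condition can be met because $\Pi$ is a fixed smooth function and $\|\xi\|_{\mathbf C^2}\to0$.

At resolution $N_j$, the later perturbations vanish at all nonzero sampled distances. Thus $(\theta_1,c)$ and $(\theta_0,c)$ have bounded divergence, and the risk is $\gtrsim2^{-j}N_j^{-1/(6-h)}$.

Finally, each $\hat P_j$ decays rapidly, so $f/f_0\to1$ at infinity. By dominated convergence, $|x|^{-h}(c(0)-c(x))\to\int(1-\cos\omega)|\omega|^{-1-h}d\omega$. □

## APPENDIX B

**Proofs of Section 3.** Warpings are extended to $\mathbf C^1$ functions that are affine outside $[0,1]$.

PROOF OF PROPOSITION 3.1. Composition with $\theta\in\Theta$ and with $\theta^{-1}$ is uniformly bounded on $L^2$ and $H^2$, hence on $H$ by interpolation. By (2) and duality,
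$$\operatorname{Var}\Big(\sum_j a_jX_j\Big)=\int\Big|\sum_j a_je^{i\omega\theta(j/N)}\Big|^2f(\omega)\,d\omega\asymp\sup_{\|G\|_H\le1}\Big|\sum_j a_jG(j/N)\Big|^2.\tag{11}$$
Let $\Sigma_0,\Sigma_1$ be the two covariance matrices. By (11), the eigenvalues $\mu_j$ of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ are bounded away from zero. The divergence is therefore
$$\tfrac12\sum_j(\mu_j-1-\log\mu_j)\lesssim\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_{\rm HS}^2 .$$
Again by (11), the map $G\mapsto\Sigma_0^{-1/2}(G(j/N))_j$ is uniformly bounded from $H$ to $\ell^2$. Apply its tensor square to $\rho$. □

PROOF OF PROPOSITION 3.2. Define
$$\rho(x,y)=\chi(x)\chi(y)\Big\{1-\chi\Big(\frac{N(x-y)}K\Big)\Big\}\big\{c_0(\theta_1(x)-\theta_1(y))-c_0(\theta_0(x)-\theta_0(y))\big\}.$$
Statement (a) is immediate.

*The norm of $\rho$.* Split $\rho$ by a smooth dyadic partition into pieces $\rho_r$ supported where $|x-y|\asymp r$, with $K/N\lesssim r\lesssim1$. Each support has area $O(r\Delta)$. The last factor of $\rho$ is $\xi(x)-\xi(y)$ times an average of $c_0'$ at arguments of modulus $\asymp r$. With $\delta=\min(r,\Delta)$, (4) gives
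$$|\partial_x^i\partial_y^j\rho_r|\lesssim\varepsilon\Delta^2r^{h-1}\delta^{1-i-j},\qquad 0\le i,j\le2.$$
Using $(1+|\omega|)^{(1+h)/2}\lesssim\delta^{-(1+h)/2}(1+\delta^2\omega^2)$ in each variable, we obtain
$$\|\rho_r\|_{H\otimes H}\lesssim\varepsilon\Delta^2r^{h-1}\delta^{-h}(r\Delta)^{1/2}.$$
This equals $\varepsilon\Delta^{5/2}r^{-1/2}$ for $r\le\Delta$, and is $O(\varepsilon(\Delta/r)^{1/2})$ for $r>\Delta$. Summation proves (6).

*Admissible perturbations.* For $1\le k\le2K$, put
$$I_k=\frac kN[a_0-2\tau,a_0+2\tau],\qquad J_k=\frac kN[a_0-4\tau,a_0+4\tau],\qquad\delta_k=\frac{k\tau}N.$$
The $J_k$ are disjoint when $\varepsilon_0$ is small. Suppose that $P$ is smooth, even and supported in $\bigcup_k\pm J_k$, and that
$$|P^{(l)}|\lesssim\mu\,(k/N)^h\delta_k^{-l}\quad\text{on }J_k,\qquad0\le l\le3.\tag{12}$$
The Fourier transform of its $k$th piece is bounded by a constant times
$$\mu(k/N)^h\delta_k(1+\delta_k|\omega|)^{-3}\le\mu\tau^{-h}(1+|\omega|)^{-1-h}.$$
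Consequently,
$$|\hat P|\lesssim\mu K\tau^{-h}f_0.\tag{13}$$

For two points at distance $k/N$ with midpoint $x_0+\Delta y$, let $d_j=d_j(k,y)$ be the distance between their images under $\theta_j$. If $k\le2K$ and $|y|\le3$, then
$$d_0=\frac kN(a_0+\tau y),\qquad d_1=\frac kN\Big(a_0+\tau\Big[y+\frac{\varepsilon\Delta}\lambda\zeta_k(y)\Big]\Big).$$
Here $\zeta_k$ is a centered moving average of $\zeta'$ of length at most $1/2$. It is supported in $|y|\le5/4$, and its derivatives are bounded uniformly in $k$. For small $\varepsilon_0$, the bracket is a diffeomorphism of $[-2,2]$ whose inverse has bounded derivatives. Both $d_0$ and $d_1$ thus map $[-2,2]$ onto $I_k$.

*Proof of* (b). Define $P$ on $I_k$ by
$$P(d_1)=\chi(k/K)\{c_0(d_0)-c_0(d_1)\},\qquad|y|\le2.$$
Extend it evenly, and by zero elsewhere. By (4), it satisfies (12) with $\mu=\varepsilon\Delta^2$. Hence $|\hat P|\lesssim\varepsilon f_0$ and $|P'(x)|\lesssim\varepsilon(\Delta/\lambda)|x|^{h-1}$, so that $c_1=c_0+P\in\mathcal M$.

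We must check, for every pair of samples in the given interval, that
$$c_1(d_1)-c_0(d_0)=\{1-\chi(k/K)\}\{c_0(d_1)-c_0(d_0)\}.\tag{14}$$
This is clear for $k=0$, and holds by construction when $1\le k\le2K$ and $|y|\le2$. For any other pair, either $\chi(k/K)=0$ or $d_0=d_1$, so it suffices to show that $P(d_1)=0$.

On the given interval, $|Nd_1-ka_0|\lesssim\varepsilon_0k/K$. If $d_1\in I_l$ with $l\le2K$, then $k\lesssim K$ and $|k-l|\lesssim\varepsilon_0$. This forces $k=l$, and hence $|y|>2$. But then $d_1=d_0$, which is nondecreasing in $y$ and strictly increasing on $[-3,3]$. It therefore lies outside $I_k$, a contradiction.

*Proof of* (c). For $x=(k/N)(a_0+\tau y)\in J_k$, set
$$P(x)=\chi(k/K)\chi(y/2)\{c_0(ka_0/N)-c_0(x)\},$$
and extend $P$ as before. Now (12) holds with $\mu=\tau$. By (13), $\hat P$ has the stated bound and $c_1\in\mathcal F$.

Only pairs with $d_0\ne d_1$ need to be checked. If $k\le2K$, both distances lie in $I_k$, and $c_1(d_1)-c_1(d_0)$ equals the right side of (14).

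If $k>2K$, let $k_*=\lfloor2K\rfloor+1$, so that $k_*/N\le\Delta$. One point of the pair is within $\Delta$ of $x_0$. On the adjacent interval of length $k_*/N$, both slopes are at least $a_0-3\tau$. Therefore
$$Nd_j\ge k_*(a_0-3\tau)>(k_*-1)(a_0+4\tau),$$
and $P(d_0)=P(d_1)=0$, as required. □

## APPENDIX C

**Proofs of Section 4.**

PROOF OF PROPOSITION 4.1. Let $G\in H$ and $F(x)=G(x+2k/N)-2G(x+k/N)+G(x)$. Periodization of $\hat F$ and the Cauchy–Schwarz inequality give
$$\sum_i|F(i/N)|^2\lesssim N\int|\hat F(\omega)|^2(1+|\omega|/N)^{1+h}d\omega\lesssim N(k/N)^{1+h}\|G\|_H^2,$$
because $|\hat F|\lesssim\min(1,k|\omega|/N)^2|\hat G|$. By (11), the covariance matrix of the normalized second differences indexed by $J$ has operator norm $O(k)$. Its trace is $O(|J|)$, since (2) implies $c(0)-c(x)\lesssim|x|^h$. Its eigenvalues thus satisfy $\|\mu\|_\infty\lesssim k$ and $\|\mu\|_2^2\lesssim k|J|$.

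For independent standard Gaussian variables $g_j$, Lemma 1 of [6] gives
$$\operatorname{Prob}\Big\{\Big|\sum_j\mu_j(g_j^2-1)\Big|\ge2\|\mu\|_2\sqrt z+2\|\mu\|_\infty z\Big\}\le2e^{-z}.$$
Take $z=5\log N$ and sum over the at most $N^3$ pairs $(k,J)$. □

The remaining proofs use two lemmas. For $0<\delta\le1$, define
$$V_\delta(y)=\delta^{-h}\{c(0)-c(\delta y)\}=\int(1-\cos\omega y)F_\delta(\omega)\,d\omega,\qquad W_\delta(y)=8V_\delta(y)-2V_\delta(2y).$$
The density $F_\delta(\omega)=\delta^{-1-h}f(\omega/\delta)$ satisfies
$$A^{-1}f_0(\omega)\le F_\delta(\omega)\le A|\omega|^{-1-h}.\tag{15}$$
Tildes refer to the second model.

Compatibility is preserved by the reflection $x\mapsto1-x$. We may therefore assume that $x_0$ is in the left half of $I$, where $I=[0,1]$ in Proposition 4.2. A *window of width* $L\le1$ is a Lipschitz function $b$ with $|b|\lesssim L^{-1}$ and $|b'|\lesssim L^{-2}$, supported in an interval of length $O(L)$ within the left three quarters of $I$.

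LEMMA C.1. *For compatible models in either case, every window $b$ of width $L\gtrsim k\nu$ satisfies*
$$\Big|\int b\,\{\tilde W_{k/N}(e^{\tilde t})-W_{k/N}(e^t)\}\Big|\lesssim\sqrt{k\nu/L}.$$

PROOF. Summation by parts gives this bound for $N^{-1}\sum_ib(i/N)(\tilde{\mathbb E}Z_{i,k}-\mathbb EZ_{i,k})$. It suffices to replace each model's sum by its integral with error $O(k/(NL)+(NL)^{-1/2})$.

Let $\delta=k/N$, $d_1(x)=\{\theta(x+\delta)-\theta(x)\}/\delta$ and $d_2(x)=d_1(x+\delta)$. At $x=i/N$,
$$\mathbb EZ_{i,k}=4V_\delta(d_1)+4V_\delta(d_2)-2V_\delta(d_1+d_2).$$
Let $d$ be one of these three arguments, and let $\bar d$ be the corresponding function $\theta'$, $\theta'$ or $2\theta'$. Then $\|d-\bar d\|_{\mathbf C^1}\lesssim\delta$.

In the regular case, $V_\delta$ is uniformly Lipschitz on $[1/e,2e]$. This follows from (3), or from (15) when $h>1$. The error is then $O(\delta+1/(NL))$.

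In the rough case, $|d'|\asymp1$ on $I$, and $\bar d^{-1}\circ d$ is within $O(\delta)$ of the identity in $\mathbf C^1$. Since $V_\delta$ is bounded on $[0,2e]$, a change of variables gives
$$\Big|\int b\,\{V_\delta(d)-V_\delta(\bar d)\}\Big|\lesssim\delta/L.$$
The Riemann sum for $\int bV_\delta(d)$ has error $\lesssim(NL)^{-1}(1+\sum_io_i)$. Here the $o_i$ are the oscillations of $V_\delta$ on $O(NL)$ nonoverlapping subintervals of $[0,2e]$. By Cauchy–Schwarz, it is enough to prove $\sum_io_i^2\lesssim1$.

The frequencies $|\omega|\le1$ contribute a Lipschitz function. A dyadic band $M<|\omega|\le2M$ contributes a constant plus a function $G$ with $\|G\|_2\|G'\|_2\lesssim M^{-2h}$, by (15). On any interval, $(\operatorname{osc}G)^2\le2\operatorname{osc}(G|G|)\le4\int|GG'|$. The oscillations of this band therefore have $\ell^2$ norm $O(M^{-h})$, which is summable over dyadic $M\ge1$. □

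For a real weight $\kappa\in\mathbf C_c^\infty(\mathbb R)$, a number $B\ge1$ and an integer $q\ge1$ with $\delta=Bq/N\le1$, set
$$U(s)=\frac1B\sum_{j\in\mathbb Z}\kappa(j/B)\,W_\delta(e^sj/B),\qquad S(s)=\int\kappa(y)W_\delta(e^sy)\,dy,\qquad R=U-S.$$
The remainder $R$ is the aliasing error. Since $W_\delta(e^sj/B)=|j/B|^hW_{|j|q/N}(e^s)$ for $j\neq0$, Lemma C.1 gives
$$\Big|\int b\,\{\tilde U(\tilde t)-U(t)\}\Big|\lesssim\sqrt{Bq\nu/L},\qquad L\gtrsim Bq\nu.\tag{16}$$

LEMMA C.2. *For $c\in\mathcal F$ and $|s|\le3$, one can write $R=\sum_{m\ge1}r_m$ with*
$$|S^{(l)}(s)|\lesssim1,\qquad|r_m^{(l)}(s)|\lesssim(Bm)^{l-1-h},\qquad l=0,1,2.\tag{17}$$
*These bounds and (16) are uniform over bounded families of weights in $\mathbf C_c^\infty$. There is a weight, depending only on $h$ and $A$, for which also $S'(s)\gtrsim1$.*

PROOF. Split the spectral representation of $W_\delta$ at $|\omega|=1$. By (15), the low frequencies give a function whose derivatives of every order are uniformly bounded on compact sets. The high frequencies give a bounded constant plus a function with Fourier transform $O((1+|\omega|)^{-1-h})$. Hence
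$$\Big|\int\kappa(y)e^{-i\omega y}W_\delta(e^sy)\,dy\Big|\lesssim(1+|\omega|)^{-1-h}.$$
After the substitution $y\mapsto e^{-s}y$, derivatives in $s$ fall on $\kappa(y)e^{-i\omega y}$, and each costs a factor $O(1+|\omega|)$. By Poisson's formula, $U$ is the sum of these integrals over $\omega\in2\pi B\mathbb Z$. This proves (17).

For the Gaussian weight with Fourier transform $e^{-\omega^2}$,
$$S'(s)=\int\Psi(e^s\omega)F_\delta(\omega)\,d\omega,\qquad\Psi(\omega)=16\omega^2(e^{-\omega^2}-e^{-4\omega^2})\ge0.$$
This is bounded below by (15). Also $S'(s)=-\int(y\kappa)'W_\delta(e^sy)\,dy$ and $|W_\delta(y)|\lesssim|y|^h$. A sufficiently wide smooth truncation of the Gaussian therefore preserves the lower bound. □

From now on $\kappa$ is this truncated Gaussian, unless another weight is specified.

PROOF OF PROPOSITION 4.2. Take $q=1$. Subtract $t(x_0)$ from $t$ and translate the arguments of $U,S,R$ accordingly. Do the same for the second model. This preserves $\phi'$ and (16), and gives $t(x_0)=\tilde t(x_0)=0$.

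Let $D=\tilde S-S$. The number $D^{(l)}(s)$ is the value of $D(0)$ for the weight $\partial_s^l[e^{-s}\kappa(e^{-s}y)]$. Apply (16) and (17) to that weight, with a window that is a probability density on $[x_0,x_0+L]$. For $B\nu\le L\le1/4$, this yields
$$\sup_{|s|\le1}(|D'|+|D''|)\lesssim L+B^{-1}+\sqrt{B\nu/L}.\tag{18}$$
Taylor's formula gives
$$\tilde U(\tilde t)-U(t)=\tilde S'(0)\phi+O\big((|t|+|\tilde t|)|\phi|\big)+D(t)+\tilde R(\tilde t)-R(t),\tag{19}$$
where $\tilde S'(0)\asymp1$.

Fix $\beta\in\mathbf C_c^\infty(0,1)$ with $\int\beta=0$ and $\int y\beta=1$, and put $\beta_L(x)=L^{-2}\beta((x-x_0)/L)$. Then $L\beta_L$ is a window, and $\int\beta_L\phi=\phi'(x_0)+O(L)$.

*A preliminary bound.* Take $L=\nu^{1/7}$ and $B=L^{-2}$, and integrate (19) against $\beta_L$. By (16)–(18), every term except $\tilde S'(0)\int\beta_L\phi$ is $O(L)$. No condition on $t'(x_0)$ was used, so
$$E\lesssim\nu^{1/7}=o(\lambda).$$

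*Summation over scales.* Suppose now that $|t'(x_0)|\le\lambda$. Then $|t'|,|\tilde t'|\le3\lambda$ on $[x_0,x_0+\lambda]$. Let $L$ run over $\Delta,2\Delta,4\Delta,\dots,L_*$, where $\lambda/2<L_*\le\lambda$. Write $\beta_\Delta=\sum_L\psi_L$, with $\psi_L=\beta_L-\beta_{2L}$ for $L<L_*$ and $\psi_{L_*}=\beta_{L_*}$. The former annihilate affine functions, and the latter annihilates constants.

Integrate (19) against $\psi_L$, choosing
$$B=\lambda^{-2}(L/\Delta)^2,\qquad\text{so that}\quad B\nu=\Delta^3L^2.$$
There are four terms to bound.

1. By (16), the left side contributes $O(\Delta(\Delta/L)^{1/2})$.

2. The Taylor remainder contributes $O(\lambda LE)$.

3. By (18) with width $\Delta$, $|D'|+|D''|\lesssim\Delta+(\Delta/L)^2$. Hence $D(t)$ contributes $O(L\Delta+\Delta^2/L)$. For $L<L_*$ this uses its second derivative. For $L=L_*$ it uses its first derivative and $|t'|\lesssim L_*$.

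4. Since $B\lambda^2\ge1$, the second derivative of $r_m(t(x))$ is $O((Bm)^{-1-h}(Bm\lambda)^2)$. For $L<L_*$, the term $R(t)$ therefore contributes at most a constant times
$$\frac1L\sum_{m\ge1}(Bm)^{-1-h}\min(1,Bm\lambda L)^2\lesssim\frac{\lambda^hL^{h-1}}B=\Delta(\Delta/L)^{3-h}.$$
For $L=L_*$ it contributes $O(1/(BL))=O(\Delta^2/L)$. The same bounds hold for $\tilde R(\tilde t)$.

Summing over $L$ gives $|\int\beta_\Delta\phi|\lesssim\Delta+\lambda^2E$, which proves the proposition. □

PROOF OF PROPOSITION 4.3. *Choice of a statistic.* We associate a function $G$ on $[-3,3]$ with each model. If $c,\tilde c\in\mathcal M$, let
$$G(s)=\sum_{j=0}^{j_0-1}4^{-j}W_{Q/N}(2^je^s)=8V_{Q/N}(e^s)-8\cdot4^{-j_0}V_{Q/N}(2^{j_0}e^s).$$
By (3), $G'(s)\ge8e^{hs}(A^{-1}-A2^{j_0(h-2)})\gtrsim1$ for a large fixed $j_0$.

Otherwise, let $G=U$ with $q=Q$. When $h>1$, (17) gives $|R'|\lesssim B^{-h}$, so a large fixed $B$ again ensures $G'\gtrsim1$. In the rough case take $B=B_*$.

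Put $\ell_q=\log(q/Q)$ for integers $q\in[Q,3Q]$. Translating the argument of $G$ by $\ell_q$ replaces $Q$ by $q$, up to the factor $(q/Q)^h$. By Lemma C.1, (16) and (10), every window of width $\Delta$ satisfies
$$\Big|\int b\,\{\tilde G(\tilde t+\ell_q)-G(t+\ell_q)\}\Big|\lesssim\Delta^2.\tag{20}$$

*One comparison.* Let $\lambda_0=|t'(x_0)|\ge\lambda$ and $I_0=[x_0,x_0+\lambda_0|I|/4]$. On $I_0$, the function $t$ is monotone and $|t'|\asymp\lambda_0$. Suppose that $x,x'$ lie in the left half of $I_0$ and satisfy (9) with $q,q'\in[Q,3Q]$. We claim that
$$|\phi(x')-\phi(x)|\lesssim\Delta^2+E\Delta.\tag{21}$$

Since $\Delta=o(\lambda_0)$, the equation $t(T(y))+\ell_{q'}=t(y)+\ell_q$ defines a map $T:[x,x+\Delta]\to I_0$. It satisfies $T(x)=x'$, $T'\asymp1$ and $|T''|\lesssim1/\lambda_0$. Let $b$ be a window that is a probability density on $[x,x+\Delta]$. Its image density under $T$ is also a window of width $\Delta$.

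Apply (20) to $b$ with $q$, apply it to the image density with $q'$, and subtract. The terms containing $G$ cancel exactly, leaving
$$\Big|\int b\,\{\tilde G(z_1)-\tilde G(z_0)\}\Big|\lesssim\Delta^2,\qquad z_v=\tilde t+\ell_q+vg,\quad g=\phi\circ T-\phi.\tag{22}$$
Since $|g'|\lesssim E$, we have $\max|g|\le\min|g|+O(E\Delta)$ on $[x,x+\Delta]$. Either $g$ vanishes there or it has constant sign. In the regular case, $\tilde G'\gtrsim1$ and (22) therefore give $\min|g|\lesssim\Delta^2$, which proves (21).

In the rough case this argument applies to $\tilde S$, and we must bound the contribution of $\tilde R$. By (17), the oscillation of $\tilde R$ on an interval of length $O(\Delta)$ is at most a constant times
$$\sum_m(Bm)^{-1-h}(Bm\Delta)^{h-\varepsilon/2}\lesssim B^{-1}\Delta^{h-\varepsilon/2}=\Delta^{1+\varepsilon/2}.$$
The same holds for every partial sum $\tilde R_M$ of its series. Because $\theta,\tilde\theta\in\Theta_\gamma$ and $T'>0$, we have $|z_v'|\asymp1$ and $|z_v''|\lesssim1$ for $0\le v\le1$. Integration by parts gives
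$$\frac d{dv}\int b\,\tilde R_M(z_v)=-\int\Big(\frac{bg}{z_v'}\Big)'\big\{\tilde R_M(z_v)-\tilde R_M(z_v(x))\big\}=O\big(\Delta^{\varepsilon/2}(\max|g|+E\Delta)\big).$$
Integrate in $v$ and let $M\to\infty$. Together with (22), this gives
$$\max|g|\lesssim\Delta^2+E\Delta+\Delta^{\varepsilon/2}\max|g|.$$
Thus (21) holds in this case too.

*A short chain with a small displacement.* Let $d=\lambda_0\Lambda\Delta$, which lies in $[Q^{-r},1)$ for large $N$. Choose $1\le n\le r$ with $Q^{-n}\le d<Q^{1-n}$, and let $p=\lfloor dQ^n\rfloor\in[1,Q]$. Then
$$\Omega:=\int_Q^{Q+p}\frac{(n-1)!\,dz}{z(z+1)\cdots(z+n-1)}\asymp pQ^{-n}\asymp d.$$
If $n=1$, then $\Omega=\log((Q+p)/Q)\le d$. If $n\ge2$, the classical formula for the finite differences of $1/z$ gives
$$\Omega=\sum_{j=0}^{n-2}(-1)^j\binom{n-2}j\Big\{\log\frac{Q+j+1}{Q+j}-\log\frac{Q+p+j+1}{Q+p+j}\Big\}.$$
Counting multiplicities, $\Omega$ is in both cases a sum of $2^{n-1}$ terms $\log(q'/q)$ with $q,q'\in[Q,3Q]$.

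Put the positive terms first. All partial sums then lie in $[0,\max(d,2^r/Q)]$. The image under $t$ of the left half of $I_0$ has length $\gtrsim\lambda_0^2$. By (10), this exceeds $\max(d,2^r/Q)$ when $C_r$ and $N$ are large.

Hence there are points $x_j$ in the left half of $I_0$ such that $|t(x_j)-t(x_0)|$ is the $j$th partial sum. Consecutive points satisfy (9). By (21), the last point $x_*$ satisfies
$$x_*-x_0\asymp\Omega/\lambda_0\asymp\Lambda\Delta,\qquad|\phi(x_*)-\phi(x_0)|\lesssim\Delta^2+E\Delta,$$
with constants independent of $\Lambda$. Since $|\phi''|\le2$, Taylor's formula gives $|\phi'(x_0)|\lesssim\Lambda\Delta+E/\Lambda$.

*Known covariance.* If $c=\tilde c\in\mathcal M$, take $I=[0,1]$, $q=Q=1$ and $\Delta=\nu^{1/5}$. Then (20) holds with $\tilde G=G$, and it is (22) with $z_0=t$ and $g=\phi$. As above, $|\phi|\lesssim\Delta^2+E\Delta$ on $[0,1/2]$, and on all of $[0,1]$ by reflection. Taylor's formula at distance $\Lambda\Delta$ gives $E\lesssim\Lambda\Delta+E/\Lambda$. A large fixed $\Lambda$ yields $E\lesssim\Delta$. □
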